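\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\Q{\mathcal{Q}}
\def\TV{\mathrm{TV}}

\title{On the Non-Universality of Distinguishability Criteria\\for Estimating Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial networks (GANs) and minimum distance estimators both select the model that a class of discriminators is least able to tell apart from the training set. For many model families this is statistically optimal, provided that the discriminators are designed for the family. We show that a suitable design does not always exist. Specifically:
(i) There is a family whose members can be identified exactly from a constant number of examples, even when a constant fraction are corrupted, but which no integral probability metric learns from any number of examples. At any positive optimization tolerance, the same holds for every bounded adversarial criterion whose square root is a pseudometric. This includes the original GAN game with calibrated discriminators.
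(ii) On $d$-bit data, discriminators that generalize can require $\Omega(kd)$ examples where maximum likelihood requires $k$, whatever the loss, and the factor $d$ is tight.
(iii) Discriminators that inspect several examples at once are universal. To generalize, however, they may have to inspect as many examples as maximum likelihood needs to solve the whole problem.
\end{abstract}

\section{Introduction}

In generative modeling we are given a family $\Q$ of distributions and a training set $S$ of $n$ independent examples from an unknown $p\in\Q$. We would like to return a member of $\Q$ that is close to $p$ in total variation distance ($\TV$).

One general strategy reduces this task to binary classification. Let $P_S$ be the empirical distribution of $S$. We fix a \emph{distinguishability criterion}
\[
J(P,q)=\sup_{(f,g)\in\mathcal F}\big[\E_{x\sim P}f(x)+\E_{x\sim q}g(x)\big]
\]
and minimize $J(P_S,q)$ over $q\in\Q$. Each pair $(f,g)$ lists one discriminator's payoffs on real and generated examples. The GAN game of \citet{gan} uses $f=\log 2D$ and $g=\log 2(1-D)$, with $D$ ranging over a class of classifiers. Other payoffs give $f$-GANs \citep{fgan}; see \citet{liu} for a general treatment. Symmetric linear payoffs give an \emph{integral probability metric} (IPM),
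\[
J(P,q)=\sup_{f}\,\lvert\E_P f-\E_q f\rvert .
\]
This case includes Wasserstein GANs \citep{wgan}, kernel moment matching, and the minimum distance estimator of \citet{yatracos}.

\citet{source} compared the GAN game with maximum likelihood estimation (MLE), found that their gradients differ, and asked what tradeoff adversarial learning makes. A difference in gradients leaves open whether anything is lost statistically, and later work suggests that little is. Suitable discriminators are known for every totally bounded family \citep{yatracos,dl}, for smoothness classes \citep{liang,puchkin}, and for invertible networks \citep{bai}. The method has recently been extended to Hellinger distance \citep{compton}, and it is naturally robust to corrupted data \citep{donoho,gao}. Negative results, such as those of \citet{arora}, concern particular criteria or discriminators that are too weak for the generator.

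The basic question is therefore whether the strategy is \emph{universal}. If a family can be learned at all, or at least learned robustly, can it be learned by minimizing some distinguishability criterion? We allow the criterion to depend on the family and on $n$, and we ignore computational cost. We show the following.

\begin{itemize}
\item A single family $\Q^*$ can be learned robustly from a constant number of examples, yet defeats every IPM at every sample size (Lemma~\ref{lem:read} and Theorem~\ref{thm:ipm}).
\item At any positive optimization tolerance, $\Q^*$ defeats every bounded criterion whose square root is a pseudometric (Theorem~\ref{thm:metric}).
\item Requiring the discriminators to generalize costs a factor $\Theta(d)$ in sample size on $d$-bit data in the worst case, even relative to MLE (Theorem~\ref{thm:price}).
\item Showing the discriminator several examples at once restores universality, and there is a sharp threshold for how many it must see to generalize (Theorem~\ref{thm:pack}).
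\end{itemize}

To our knowledge, these are the first lower bounds for a learnable family that hold for every choice of discriminators. The closest results show that uniform convergence or empirical risk minimization can fail for a \emph{given} loss \citep{ssss,daniely,feldman}. Here the learner designs the loss. \citet{lechner} rule out characterizations of distribution learning by combinatorial dimensions, which does not constrain the form of the estimator. \citet{bbkl} use families in which one example names the distribution, but a discriminator can read such a name too. We split the name across examples by secret sharing \citep{shamir}, a device that \citet{jafar} used for a separation in multiclass classification.

Unless stated otherwise, distributions have finite support in a countable set. We assume that the discriminator may abstain, meaning that $(0,0)\in\mathcal F$ and so $J\ge0$. As a supremum of linear functions, $J$ satisfies
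\begin{equation}\label{eq:jensen}
J(\E P,\E q)\le\E J(P,q)
\end{equation}
for any random pair of distributions $(P,q)$.

\section{Families that are easy to learn}

Our hard family will be easy to learn because two examples often name their distribution. Let $c=1/1250$. Call $\Q$ \emph{readable} if its members have integer ranks and there is a decoder with the following property. Given two independent examples from any $q\in\Q$, it names $q$ with probability at least $c$. Otherwise it names nothing, or a model of strictly lower rank.

\begin{lemma}\label{lem:read}
A member of a readable family can be identified exactly, with probability $1-\delta$, from $O(\log(1/\delta))$ examples. This holds even if an adversary inspects the training set and replaces a fraction $c/8$ of it.
\end{lemma}

\begin{proof}
Split $2N$ examples into $N$ pairs. Return the model of highest rank that is named by more than $cN/3$ pairs. By the Chernoff bound, at least $3cN/4$ of the original pairs name the true model, except with probability $e^{-cN/32}$. The adversary changes at most $cN/4$ pairs. The true model thus keeps at least $cN/2$ votes, while any other model of equal or higher rank gets at most $cN/4$.
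\end{proof}

The next two sections construct finite readable families $\mathcal A_{n,R}$ and $\mathcal B_{n,k}$. We place all of them on disjoint domains and let $\Q^*$ be their union. It is readable, so Lemma~\ref{lem:read} applies to it.

\section{No choice of discriminators is universal}\label{sec:ipm}

To rule out every IPM, it is not enough to show that its discriminators overfit. Overfitting can be useful. Suppose for a moment that the members of $\Q$ have no atoms, and let $A$ be any estimator mapping $n$-point sets into $\Q$. For every $n$-point set $U$ and event $T$, include the discriminator that equals $1$ on $U$ and $(\mathbf 1_T-A(U)(T))/(2n)$ elsewhere. Those with $U\ne S$ have advantage at most $1$, and those with $U=S$ give
\[
J(P_S,q)=1+\TV(q,A(S))/(2n).
\]
Discriminators that memorize can thus implement any such estimator. A lower bound must defeat these discriminators as well.

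We do this by including generators that memorize. Let $\beta_n$ be the probability that $n$ fair coin flips give between $n/4$ and $3n/4$ heads, inclusive. Then $\beta_n\ge1/2$ for $n\ge2$, and $\beta_n\to1$.

\begin{theorem}\label{thm:ipm}
Let $n\ge2$ and $\delta>0$, and let $J$ be any finite-valued IPM. There is a $p\in\Q^*$, at total variation distance at least $1/2$ from every other member of $\Q^*$, such that with probability at least $\beta_n-\delta$ over $S\sim p^n$, some other member $q$ satisfies
\[
J(P_S,q)\le\tfrac45\,J(P_S,p).
\]
For fixed $\delta$, the subfamily used has examples of $O(n^2\log n)$ bits.
\end{theorem}

On this event, either the true model is not a minimizer, or it ties with a distant model at zero.

\paragraph{The family.}
Each model has two sides. Each side is scrambled by a key, and that key is written on the examples of the opposite side.

Fix an integer $R\ge1$ and let $M=2n^2R$. The set $I$ of \emph{indices} consists of the elements of $[M]=\{1,\dots,M\}$ and of the \emph{labels} $(e,r,j)$. Here $e$ is a list of between $1$ and $n$ elements of $[M]$, $r\in[R]$, and $1\le j\le|e|$. Embed $I$ in a finite field $\F$ with $R|I|^2\le|\F|\le2R|I|^2$. A \emph{key} is a polynomial over $\F$ of degree less than $(R+2)n$. The values of a uniformly random key at any $(R+2)n$ distinct indices are independent and uniform.

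Given keys $\pi_0,\pi_1$, a side $s\in\{0,1\}$ and an index $i$, define the example
\[
x_s(i)=\big(s,\ \pi_{1-s},\ \pi_s(i)\big).
\]
For fixed $R$ it has $O(n\log|\F|)=O(n^2\log n)$ bits. For a list $e$, put
\[
\mu_s(e)=\frac1n\sum_{j\le|e|}\delta_{x_s(e_j)},\qquad
\lambda_s(e,r)=\frac1n\sum_{j\le|e|}\delta_{x_s(e,r,j)},
\]
where $\delta_x$ is a point mass. For each pair of keys that are injective on $I$, the family $\mathcal A_{n,R}$ contains the following models.
\begin{itemize}
\item The \emph{plain} model is the law of $x_s(i)$ for uniform $s\in\{0,1\}$ and $i\in[M]$.
\item For all $r_0,r_1\in[R]$ and all lists with $|e_0|+|e_1|=n$ and $|e_0|,|e_1|\ge n/4$, there is a \emph{copying} model
\[
\tfrac45\big(\mu_0(e_0)+\mu_1(e_1)\big)+\tfrac15\big(\lambda_0(e_0,r_0)+\lambda_1(e_1,r_1)\big).
\]
\end{itemize}

Give plain models rank $0$ and copying models rank $1$. Two examples from opposite sides reveal both keys, and hence both indices. If both indices lie in $[M]$, the decoder names the plain model. If both are labels, it names the copying model that they specify. The true model is named with probability at least $\frac1{25}\cdot2\cdot\frac14\cdot\frac34>c$, and no other model of equal or higher rank is ever named. The family is therefore readable.

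A model with a different pair of keys gives no mass to at least one side of a given plain model. A copying model with the same keys contains at most $n$ of its $2M$ points. Every plain model is therefore at distance at least $1/2$ from all other models.

\begin{proof}[Proof of Theorem~\ref{thm:ipm}]
Write $J(P,q)=\|P-q\|$, where $\|\cdot\|$ is a seminorm on signed measures of total mass zero. Draw the two keys independently and uniformly, for now without requiring injectivity, and let $p$ be the resulting plain model. Define
\[
\rho_s(e)=\min_{r\in[R]}\|\mu_s(e)-\lambda_s(e,r)\| .
\]
Let $\kappa_s(e)$ be the fraction of lists $e'$ of the same length with $\|\mu_s(e')-\mu_s(e)\|<\rho_s(e)$.

We first show that $\kappa_s(e)$ is usually small. Draw $e,e'$ independently and uniformly from $[M]^l$, where $1\le l\le n$. Their $2l$ entries are distinct except with probability at most $2n^2/M=1/R$. Fix such lists and fix $\pi_{1-s}$. The measures
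\[
\mu_s(e),\quad\mu_s(e'),\quad\lambda_s(e,1),\ \dots,\ \lambda_s(e,R)
\]
involve $\pi_s$ only through its values at $(R+2)l$ distinct indices, so they are independent and identically distributed. By symmetry, the probability that $\mu_s(e')$ is strictly closer to $\mu_s(e)$ than all $R$ label measures is at most $1/(R+1)$. Hence $\E\kappa_s(e)\le2/R$. Call $e$ \emph{crowded} if $\kappa_s(e)>R^{-1/2}$. By Markov's inequality this has probability at most $2R^{-1/2}$.

Next fix the keys and any signed measure $\nu$ of mass $l/n$. Let $G$ be the set of uncrowded $e\in[M]^l$ with $\|\mu_s(e)-\nu\|<\rho_s(e)/2$. We claim that
\begin{equation}\label{eq:small}
|G|\le R^{-1/2}M^l .
\end{equation}
If $G$ is nonempty, choose $e^*\in G$ with the largest $\rho_s$. Every $e\in G$ satisfies
\[
\|\mu_s(e)-\mu_s(e^*)\|<\tfrac12\rho_s(e)+\tfrac12\rho_s(e^*)\le\rho_s(e^*).
\]
Since $e^*$ is uncrowded, Eq.~\ref{eq:small} follows.

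Now draw $S\sim p^n$ and condition on the sides of its examples. With probability $\beta_n$, each side has at least $n/4$ of them, and we assume this. We have $P_S=\mu_0(e_0)+\mu_1(e_1)$, where the lists are uniform and independent of each other and of the keys. For each $s$, condition also on the keys and on $e_{1-s}$, and apply Eq.~\ref{eq:small} with $\nu=p-\mu_{1-s}(e_{1-s})$. Adding the probabilities of crowding, we find that
\[
\|P_S-p\|\ge\tfrac12\max\{\rho_0(e_0),\rho_1(e_1)\}
\]
except with probability $6R^{-1/2}$. Let $q$ be the copying model with these lists and with the minimizing $r_0,r_1$. Then
\[
\|P_S-q\|\le\tfrac15\big(\rho_0(e_0)+\rho_1(e_1)\big)\le\tfrac45\|P_S-p\| .
\]
Both keys are injective on $I$ except with probability $|I|^2/|\F|\le1/R$. Some injective pair of keys therefore gives the last display with probability at least $\beta_n-7R^{-1/2}$. Take $R\ge49/\delta^2$.
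\end{proof}

\section{Calibrated losses are not universal either}\label{sec:metric}

The preceding proof uses the fact that an IPM depends only on $P-q$. The logarithmic loss does not have this property. We call a criterion \emph{metric} if $\sqrt J$ is a pseudometric. Every finite-valued IPM is metric. So is the original game with \emph{calibrated} discriminators, where $D=h\circ\phi$, the feature $\phi$ ranges over any nonempty class, and the output map $h$ is unrestricted. Indeed, optimizing over $h$ gives
\[
J(P,q)=2\sup_\phi\mathrm{JS}(\phi_\#P,\phi_\#q)\le\log4,
\]
where $\phi_\#P$ is the law of $\phi(x)$ under $P$, and the square root of the Jensen--Shannon divergence $\mathrm{JS}$ is a metric \citep{endres}.

Say that $q\in\Q^*$ is \emph{$\gamma$-optimal} if $J(P_S,q)\le\inf_{q'\in\Q^*}J(P_S,q')+\gamma$. The tolerance $\gamma$ may shrink arbitrarily fast with $n$.

\begin{theorem}\label{thm:metric}
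Let $n\ge1$ and $\gamma,\delta>0$, and let $J$ be any bounded metric criterion. There is a $p\in\Q^*$ such that, with probability at least $1-\delta$ over $S\sim p^n$, some $\gamma$-optimal model $q$ has $\TV(p,q)\ge1-\delta$.
\end{theorem}

We build models in levels, assembling each level from training sets of the level below. A successful criterion will have to shrink by a factor of four at every level. Since we do not know in advance on which training sets it succeeds, we need the following lemma.

\begin{lemma}\label{lem:lines}
For every nonempty finite set $C$ and $k\ge2$, there are a finite set $Y$ and a collection of \emph{lines} $\theta\in Y^k$, each marked with an element of $C$, with two properties. Distinct lines agree in at most one position. For every coloring $Y\to C$, some line has all its entries colored with its own mark.
\end{lemma}

\begin{proof}
Let $Y=[N]^C$. The lines marked $b\in C$ are the progressions $(y+ir\mathbf e_b)_{i\in[k]}$ contained in $Y$, where $r\ge1$ is an integer and $\mathbf e_b$ is a coordinate vector. Two positions determine $r$, $b$ and $y$. Gallai's theorem \citep{grs} states that, for $N$ large enough, every $|C|$-coloring of $Y$ contains a monochromatic set $y+r\{0,\dots,k\}^C$ with $r\ge1$. If its color is $b$, take a line within it in direction $\mathbf e_b$.
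\end{proof}

\paragraph{The family.}
Fix $k\ge2$ and define
\[
M_k=kn,\qquad M_{j-1}=kn\big(n+(M_j^n+1)M_j\big)\quad(j=k,\dots,1).
\]
Let $Z_0=[M_0]$. Given $Z_{j-1}$, a \emph{table} is a collection of sets $B_{i,e}\subseteq Z_{j-1}$ of size $M_j/k$. It is indexed by $i\in[k]$ and $e\in\{0\}\cup[M_j]^n$, and for each fixed $i$ its sets are pairwise disjoint. Apply Lemma~\ref{lem:lines} with $C$ the set of tables to obtain $Y_j$, and set $Z_j=Z_{j-1}\times([k]\times Y_j)$.

The domain is $Z_k$. An example thus consists of an element of $Z_0$ followed by $k$ \emph{tags}. A \emph{context} at level $j$ is an assignment of tags $j+1,\dots,k$.

At level $0$, the family $\mathcal B_{n,k}$ has one plain model for each context $w$, uniform on $Z_0\times\{w\}$. At level $j\ge1$, take a context $w$ and a line $\theta\in Y_j^k$, marked with the table $B$. Let $u_e$ be uniform on the $M_j$ points
\[
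T_e=\{(z,(i,\theta_i),w):i\in[k],\ z\in B_{i,e}\}.
\]
These sets are disjoint. Enumerate $T_0$, so that each $e\in[M_j]^n$ specifies a training set $S_e$ of $u_0$. For every $(w,\theta)$, include the plain model $u_0$ and the copying models
\[
q_e=\tfrac{24}{25}P_{S_e}+\tfrac1{25}u_e,\qquad e\in[M_j]^n .
\]

To see that the family is readable, give rank $2j$ to plain models at level $j$ and rank $2j+1$ to copying models. If two examples agree in every tag, the decoder names their level-$0$ model. Otherwise let $j$ be the highest tag in which they differ. If their $j$th tags specify two positions of a line, that line is unique. If both examples then lie in the same $T_e$, the decoder names $u_0$ when $e=0$ and $q_e$ otherwise. A model at level $j\ge1$ is named by its own examples with probability at least $(1-1/k)/625\ge c$. Any other model that they name has lower rank.

Every plain model $p$ is also well separated:
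\begin{equation}\label{eq:far}
p(\operatorname{supp}q)\le1/k\qquad\text{for every other model }q .
\end{equation}
Let $p$ have level $j$. A model at a lower level uses just one value of tag $j$. A model at a higher level has at most $M_{j+1}+n\le M_j/k$ points. At the same level, a different context gives disjoint support, and a different line shares at most one value of tag $j$. Finally, a copying model with the same line and context contains at most $n\le M_j/k$ points of $T_0$.

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Rescale so that $J\le1$. Choose $k\ge\max\{2,1/\delta\}$ with $4^{-k}\le\gamma$, and suppose the theorem is false. Call $S$ \emph{good} for a plain model $p\in\mathcal B_{n,k}$ if it lies in the support of $p$ and $p$ is the only $\gamma$-optimal model. By Eq.~\ref{eq:far}, each plain model produces a good training set with probability greater than $1/k$. For a good $S$,
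\begin{equation}\label{eq:good}
J(P_S,q)>J(P_S,p)+\gamma\qquad\text{for all }q\ne p .
\end{equation}

We show by induction that every context at level $j$ contains a plain level-$j$ model $p$ with $J(P_S,p)\le4^{-j}$ for all its good training sets. This holds at level $0$.

Fix a context $w$ at level $j\ge1$. For each $i\in[k]$ and $y\in Y_j$, let $p_{i,y}$ be the model given by the induction hypothesis in context $((i,y),w)$. Choose $(M_j^n+1)M_j/(kn)$ good training sets for $p_{i,y}$, with no point used twice. This can be done greedily: a new training set repeats a point or meets an earlier set with probability at most
\[
\frac{n\big(n+(M_j^n+1)M_j\big)}{M_{j-1}}=\frac1k .
\]
Divide these training sets evenly among the $M_j^n+1$ values of $e$, and delete their contexts. This gives disjoint sets $B^y_{i,e}\subseteq Z_{j-1}$ of size $M_j/k$. We have therefore colored each $y$ with a table $B^y$.

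By Lemma~\ref{lem:lines}, some line $\theta$ is marked with a table $B$ such that $B=B^{\theta_i}$ for every $i$. Consider the models defined by $(w,\theta)$. Each $u_e$ is an average of empirical distributions of good training sets, with equally many from each $p_{i,\theta_i}$. Put $\bar p=\frac1k\sum_ip_{i,\theta_i}$. Eq.~\ref{eq:jensen} gives
\[
J(u_e,\bar p)\le4^{-(j-1)}\qquad\text{for every }e,\text{ including }e=0 .
\]
The triangle inequality then gives $\sqrt{J(u_0,u_e)}\le4\cdot2^{-j}$.

Let $S=S_e$ be good for $u_0$, and write $t=\sqrt{J(P_S,u_0)}$. Since $J(P_S,P_S)=0$, Eqs.~\ref{eq:good} and \ref{eq:jensen} yield
\[
t^2+\gamma<J(P_S,q_e)\le\tfrac1{25}J(P_S,u_e)\le\tfrac1{25}\big(t+4\cdot2^{-j}\big)^2 .
\]
It follows that $t\le2^{-j}$, which completes the induction. Substituting this bound back gives $\gamma<4^{-j}$, a contradiction at $j=k$.
\end{proof}

\section{Discriminators that generalize cannot match maximum likelihood}\label{sec:price}

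The family $\Q^*$ contains generators that copy the training set, and these attract MLE as well. We now turn to families on which MLE works, and to the kind of criterion that the usual theory of GANs seeks.

That theory shows that a model is nearly indistinguishable from its own training set, while distant models are distinguishable from each other. We ask only that the first quantity be smaller than the second. Say that $J$ \emph{resolves} $\Q$ at accuracy $\epsilon$ from $n$ examples if
\begin{equation}\label{eq:resolve}
\sup_{p\in\Q}\E_{S\sim p^n}J(P_S,p)<\inf\{J(q,q'):q,q'\in\Q,\ \TV(q,q')\ge\epsilon\}.
\end{equation}
This is our meaning of generalization. It concerns the values of the criterion; as the start of Section~\ref{sec:ipm} illustrates, a minimizer can be accurate without it. The left side is nonincreasing in $n$ by Eq.~\ref{eq:jensen}, because $P_S$ is the average of the empirical distributions of its subsamples of any given size.

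\begin{theorem}\label{thm:price}
\textup{(a)} Let $d=3b$ with $b\ge6$, and let $2\le k\le2^{b/2-2}$. There is a family on $\{0,1\}^d$ whose members MLE identifies from $k$ examples with probability at least $0.9$, but which no distinguishability criterion resolves at accuracy $0.9$ from $n\le(k-1)d/18$ examples.

\textup{(b)} Suppose some estimator learns a family on $\{0,1\}^d$ to error $\epsilon$ with probability at least $1/2$ from $k$ examples. Then some IPM resolves it at accuracy $10\epsilon$ from any $n\ge2kd/\epsilon^2$ examples, and its minimizers have expected error at most $10\epsilon$.
\end{theorem}

Part (a) requires neither boundedness nor a triangle inequality. It covers the original game and every $f$-GAN, with arbitrary discriminator classes.

\begin{proof}
For (a), it suffices to treat $n=\lfloor(k-1)b/6\rfloor$. Let $\F$ be the field with $2^b$ elements and let $M=20n$, so that $M<2^b$. Examples are triples in $\F\times\F\times[M]$.

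There are at most $\binom{21n}{n}\le2^{6n}\le|\F|^{k-1}$ multisets $u$ of size $n$ in $[M]$. Assign to each a distinct polynomial $g_u$ of degree less than $k$ with zero constant term. The family contains these models:
\begin{itemize}
\item $p_{\tau,v}$, for $\tau,v\in\F$, outputs $(\tau,v,y)$ with $y$ uniform on $[M]$.
\item $q_{u,w,0}$ and $q_{u,w,1}$, for $w\in\F$, output $(\tau,g_u(\tau)+w,y)$ with $\tau$ uniform on $\F$. Independently, $y$ is uniform on $[M]$ in the first model and on the multiset $u$ in the second.
\end{itemize}
Note that $\TV(q_{u,w,1},q_{u,w,0})\ge1-n/M=0.95$.

If the truth is $p_{\tau,v}$, each example has probability $1/M$ under it and at most $2^{-b}$ under any other model, so MLE is correct. Otherwise, the $k$ observed values of $\tau$ are distinct except with probability $k^2/2^{b+1}\le1/32$. They then exclude every $p_{\tau,v}$ and determine $(u,w)$. Under $q_{u,w,1}$, each observed $y$ has probability at least $1/n>1/M$, so MLE is correct. Under $q_{u,w,0}$, the first $y$ lies outside $u$ with probability at least $0.95$, and MLE is again correct. Its failure probability is at most $1/32+1/20<0.1$.

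Now draw $(\tau,v)$ uniformly, and draw $S\sim p_{\tau,v}^n$. Let $u$ be the multiset of last coordinates in $S$, and put $w=v-g_u(\tau)$. Since $u$ is independent of $(\tau,v)$, the variable $\tau$ is still uniform given $(u,w)$. Consequently,
\[
\E[P_S\mid u,w]=q_{u,w,1},\qquad\E[p_{\tau,v}\mid u,w]=q_{u,w,0}.
\]
Applying Eq.~\ref{eq:jensen} conditionally on $(u,w)$ gives
\[
\E J(P_S,p_{\tau,v})\ge\E J(q_{u,w,1},q_{u,w,0}),
\]
which is incompatible with Eq.~\ref{eq:resolve}.

Part (b) is the argument of \citet{yatracos}, preceded by a counting step. Let $\mathcal N\subseteq\Q$ be a maximal set with pairwise distances greater than $2\epsilon$. On each of the $2^{kd}$ possible inputs, the estimator's success events for different members of $\mathcal N$ are disjoint. Summing success probabilities gives $|\mathcal N|/2\le2^{kd}$.

Use the indicators of $\{x:q(x)>q'(x)\}$, for $q,q'\in\mathcal N$, as discriminators. Approximating both arguments by members of $\mathcal N$ gives $J\ge\TV-8\epsilon$ on $\Q\times\Q$. Hoeffding's maximal inequality gives
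\[
\E J(P_S,p)\le\sqrt{\log(2|\mathcal N|^2)/(2n)}\le\epsilon .
\]
This proves Eq.~\ref{eq:resolve} at accuracy $10\epsilon$. Any minimizer $\hat q$ has $J(p,\hat q)\le2J(P_S,p)$, which gives the error bound.
\end{proof}

\section{How many examples must the discriminator see?}

All of our constructions hide information from a discriminator that sees one example. A natural response is to show it several at once, as in the packed GANs of \citet{pac}. A \emph{$k$-example IPM} uses functions of $k$ examples with values in $[0,1]$. It compares $q^k$ with $P_S^{(k)}$, the law of $k$ examples drawn from $S$ without replacement. We define resolving by making these substitutions in Eq.~\ref{eq:resolve}. The left side is again nonincreasing in $n$.

\begin{theorem}\label{thm:pack}
\textup{(a)} Suppose some estimator has expected error at most $\epsilon>0$ on $\Q$ from $k$ examples. Then a $k$-example IPM resolves $\Q$ at accuracy $5\epsilon$ from any $n\ge k$ examples, and its minimizers have expected error at most $6\epsilon$.

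\textup{(b)} For every $k\ge1$, there is a family whose members MLE identifies from $k+1$ examples with probability at least $0.9$, but which no $k$-example IPM resolves at accuracy $0.9$ from any number of examples.
\end{theorem}

\begin{proof}
For (a), let $A$ be the estimator. Use the discriminators $f_q(x_1,\dots,x_k)=\TV(A(x_1,\dots,x_k),q)$ for $q\in\Q$, averaged over any randomness in $A$. The triangle inequality gives $|f_q-\TV(p,q)|\le f_p$, and $\E_{p^k}f_p\le\epsilon$ by assumption. Hence
\[
J(p^k,q^k)\ge\TV(p,q)-2\epsilon,\qquad\E J(P_S^{(k)},p^k)\le2\epsilon .
\]
Both claims follow as in Theorem~\ref{thm:price}(b).

For (b), we take a disjoint union of families indexed by $N\ge k$. Let $M=20N$ and $|\F|=2^{6N}$. Assign a distinct $g_u\in\F$ to each multiset $u$ of size $N$ in $[M]$. Below, $z\in\F^k$ and $\tau\in\F$ are uniform, and $z,\tau,y$ are independent.
\begin{itemize}
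\item $p_{h,v}$, for $h,v\in\F^k$, outputs $(z,\ h\cdot z,\ v\cdot z,\ y)$ with $y$ uniform on $[M]$.
\item $q_{u,w,0}$ and $q_{u,w,1}$, for $w\in\F^k$, output $(z,\ \tau,\ g_u\tau+w\cdot z,\ y)$, with $y$ uniform on $[M]$ and on $u$ respectively.
\end{itemize}

Under $p_{h,v}$, the $k+1$ observed vectors $z$ determine $(h,v)$ except with probability $2/|\F|$. The likelihood per example is $|\F|^{-k}/M$, which exceeds that of any $q$ model. Under a $q$ model, the vectors $(z,\tau)$ are linearly independent except with probability $2/|\F|$. This excludes every $p_{h,v}$ and determines $(u,w)$. The last coordinate settles the remaining choice as before. MLE thus fails with probability at most $2/|\F|+1/20<0.1$.

Draw $h,v$ uniformly and $S\sim p_{h,v}^N$. Let $u$ be the multiset of last coordinates, and put $w=v-g_uh$. Given $(u,w)$, the vector $h$ is uniform. Except with probability $2/|\F|$, $k$ independent uniform vectors $z$ are linearly independent, and their products with $h$ are then independent and uniform. Also, drawing $k$ elements of $u$ with and without replacement differs by at most $k^2/N$ in total variation. Therefore
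\[
\TV\big(\E[P_S^{(k)}\mid u,w],\,q_{u,w,1}^k\big)\le\frac2{|\F|}+\frac{k^2}N,\qquad
\TV\big(\E[p_{h,v}^k\mid u,w],\,q_{u,w,0}^k\big)\le\frac2{|\F|}.
\]
By Eq.~\ref{eq:jensen},
\[
\E J(P_S^{(k)},p_{h,v}^k)\ge\E J(q_{u,w,1}^k,q_{u,w,0}^k)-\frac4{|\F|}-\frac{k^2}N .
\]
The two $q$ models are at distance at least $0.95$. By monotonicity, the same lower bound holds for training sets of any size between $k$ and $N$. Fixing that size and letting $N\to\infty$ rules out Eq.~\ref{eq:resolve}.
\end{proof}

By part (a), discriminators that see $k+1$ examples do resolve the family in part (b). The threshold is therefore exact.

\section{Discussion}

Reducing generative modeling to the classification of single examples can lose learnability itself. This happens even for a robustly learnable family, with discriminators of unlimited complexity designed for that family. For discriminators that generalize on $d$-bit data, the worst-case loss relative to MLE is a factor of order $d$. The cause in each case is information that is present in a few examples jointly and unavailable from any one of them.

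Our families are built for the proofs, and we do not claim that natural data behaves like them. Theorems~\ref{thm:ipm} and~\ref{thm:metric} concern minimization of the criterion over the model family, with no separate penalty on the generator. They do not cover the logarithmic loss with arbitrary uncalibrated discriminators. For that case we have only the bound on generalization in Theorem~\ref{thm:price}.

One quantitative question also remains. Among $d$-bit families that are identifiable from a constant number of examples, the best IPM can require order $\sqrt{d/\log d}$ examples by Theorem~\ref{thm:ipm}, and order $d$ examples always suffice by Theorem~\ref{thm:price}. Closing this gap would determine how much a discriminator can gain by memorizing its training set.

{\small
\begin{thebibliography}{99}
\bibitem[Arjovsky et al.(2017)]{wgan} M.~Arjovsky, S.~Chintala, and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
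\bibitem[Arora et al.(2017)]{arora} S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
\bibitem[Bai et al.(2019)]{bai} Y.~Bai, T.~Ma, and A.~Risteski. Approximability of discriminators implies diversity in GANs. \emph{ICLR}, 2019.
\bibitem[Ben-David et al.(2023)]{bbkl} S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner. Distribution learnability and robustness. \emph{NeurIPS}, 2023.
\bibitem[Compton and Li(2026)]{compton} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
\bibitem[Daniely and Shalev-Shwartz(2014)]{daniely} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem[Devroye and Lugosi(2001)]{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
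\bibitem[Donoho and Liu(1988)]{donoho} D.~Donoho and R.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 1988.
\bibitem[Endres and Schindelin(2003)]{endres} D.~Endres and J.~Schindelin. A new metric for probability distributions. \emph{IEEE Transactions on Information Theory}, 2003.
\bibitem[Feldman(2016)]{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NIPS}, 2016.
\bibitem[Gao et al.(2019)]{gao} C.~Gao, J.~Liu, Y.~Yao, and W.~Zhu. Robust estimation and generative adversarial nets. \emph{ICLR}, 2019.
\bibitem[Goodfellow(2014)]{source} I.~Goodfellow. On distinguishability criteria for estimating generative models. arXiv:1412.6515, 2014.
\bibitem[Goodfellow et al.(2014)]{gan} I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. \emph{NIPS}, 2014.
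\bibitem[Graham et al.(1990)]{grs} R.~Graham, B.~Rothschild, and J.~Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.
\bibitem[Jafar et al.(2025)]{jafar} S.~Jafar, J.~Asilis, and S.~Dughmi. Local regularizers are not transductive learners. \emph{COLT}, 2025.
\bibitem[Lechner and Ben-David(2024)]{lechner} T.~Lechner and S.~Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. \emph{COLT}, 2024.
\bibitem[Liang(2021)]{liang} T.~Liang. How well generative adversarial networks learn distributions. \emph{JMLR}, 2021.
\bibitem[Lin et al.(2018)]{pac} Z.~Lin, A.~Khetan, G.~Fanti, and S.~Oh. PacGAN: the power of two samples in generative adversarial networks. \emph{NeurIPS}, 2018.
\bibitem[Liu et al.(2017)]{liu} S.~Liu, O.~Bousquet, and K.~Chaudhuri. Approximation and convergence properties of generative adversarial learning. \emph{NIPS}, 2017.
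\bibitem[Nowozin et al.(2016)]{fgan} S.~Nowozin, B.~Cseke, and R.~Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. \emph{NIPS}, 2016.
\bibitem[Puchkin et al.(2024)]{puchkin} N.~Puchkin, S.~Samsonov, D.~Belomestny, E.~Moulines, and A.~Naumov. Rates of convergence for density estimation with generative adversarial networks. \emph{JMLR}, 2024.
\bibitem[Shalev-Shwartz et al.(2010)]{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[Shamir(1979)]{shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.
\bibitem[Yatracos(1985)]{yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 1985.
\end{thebibliography}
}
\end{document}
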